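\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\fa{\mathfrak{a}}
\def\bd{\mathbf{d}}
\def\one{\mathbf{1}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\limlaw{\buildrel \mathcal D\over\rightarrow}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\av}{av}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Spin Covariance Fluctuations in the Diluted Random Field Ising Model away from Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
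We study the Ising model on the Erd\H{o}s--R\'enyi graph of mean degree $d>1$, with bounded i.i.d.\ ferromagnetic couplings and integrable i.i.d.\ fields $h+g_i$ that may take both signs and do not vanish identically. We determine the size and the limit law of the covariance of two typical spins at every temperature and every $h$ at which the thermodynamic susceptibility is finite. For each temperature these $h$ form an open set of full measure. The covariance has order $N^{-1/\alpha}$, where $\alpha\in(0,1)$ is fixed by a transfer operator. After rescaling it converges to a positive $\alpha$-stable variable times two independent endpoint factors. The proof shows that a self-avoiding path representation with nested cavity weights, of the kind found by Brennecke, Schertzer and Van Dam for the high temperature SK model, holds here without any small parameter.
\end{abstract}

\section{Introduction}

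Let $G$ be the random graph on $\{1,\dots,N\}$ that contains each edge independently with probability $d/N$, where $d>1$. For $\sigma\in\{-1,1\}^N$ set
\[ H_N(\sigma)=\sum_{\{i,j\}\in G}J_{ij}\sigma_i\sigma_j+\sum_{i=1}^N h_i\sigma_i,\qquad h_i=h+g_i. \]
The $J_{ij}$ are independent copies of a random variable $J$ with values in $(0,\beta]$, and the $g_i$ are independent copies of a random variable $g$ with $\bE|g|<\infty$. The temperature is absorbed into these laws, and $\beta<\infty$ is arbitrary. We write $Z_N=\sum_\sigma e^{H_N(\sigma)}$, $\langle\cdot\rangle$ for the Gibbs expectation, and
\[ m_i=\langle\sigma_i\rangle,\qquad m_{ij}=\langle\sigma_i;\sigma_j\rangle=\langle\sigma_i\sigma_j\rangle-m_im_j. \]

In the Sherrington--Kirkpatrick (SK) model at high temperature, Hanen \cite{H} proved that $\sqrt N m_{12}$ converges to a Gaussian times two endpoint factors. Talagrand asked for the structure behind this limit \cite[Research Problem 1.11.2]{Tal}. Building on \cite{ABSY}, Brennecke, Schertzer and Van Dam \cite{BSV} explained it by expanding $m_{12}$ over self-avoiding paths. Their expansion needs a small parameter, and they ask whether the limit theorem holds up to the point where the relevant susceptibility diverges. For recent progress on that region of the SK model, see \cite{Lop,KN}. We answer the corresponding question for the diluted random field model, in its ordered as well as its disordered phase.

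To state the results, put
\[ u(J,x)=\artanh(\tanh J\tanh x),\qquad \theta(J,x)=\partial_xu(J,x). \]
For a law $\pi$ on $\bR$, let $T_h\pi$ be the law of $h+g+\sum_{k\le D}u(J_k,y_k)$. Here $D$ is Poisson with mean $d$, the $J_k$ are copies of $J$, $y_k\sim\pi$, and all variables are independent. The Bethe functional is
\[\begin{split} \cB(\pi,h)={}&\bE\log\sum_{s=\pm1}e^{s(h+g)}\prod_{k\le D}(\cosh J_k+s\sinh J_k\tanh y_k)\\ &-\frac d2\,\bE\log(\cosh J+\sinh J\tanh y_1\tanh y_2).\end{split} \]
Let $\kappa_r$ be the covariance of the two end spins of an Ising chain with $r$ edges, whose couplings are independent copies of $J$ and whose fields are i.i.d.\ with law $\pi$. Define
\[ \rho_\pi(p)=\lim_{r\to\infty}\big(d^r\,\bE\kappa_r^p\big)^{1/r},\qquad \cS_h=\{\pi:\ T_h\pi=\pi,\ \rho_\pi(1)\le1\}. \]
The function $\rho_\pi$ decreases continuously and strictly from $d$ to $0$ on $(0,\infty)$ (Lemma \ref{lm:renewal}). At low temperature $T_h$ can have several fixed points. The first theorem selects the right one.

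\begin{theorem}\label{thm:bethe}
For every $h$, the limit $F(h)=\lim_N N^{-1}\bE\log Z_N$ exists and equals $\max_{\pi\in\cS_h}\cB(\pi,h)$. If $F$ is differentiable at $h$, the maximizer $\pi_h$ is unique and is the limit law of $\artanh m_1$. The set of points of finite susceptibility,
\[ \cR=\Big\{h:\ \liminf_{\lambda\downarrow0}\frac{F(h+\lambda)+F(h-\lambda)-2F(h)}{\lambda^2}<\infty\Big\}, \]
is open and has full Lebesgue measure. It consists exactly of the points where $F$ is differentiable and $\rho_{\pi_h}(1)<1$.
\end{theorem}

For $h\in\cR$ we write $\pi=\pi_h$ and $\rho=\rho_\pi$, and we define $\alpha\in(0,1)$ by
\[ \rho(\alpha)=1. \]
Take a Poisson$(d)$ Galton--Watson tree with root $o$. Give each vertex $v$ a field $h+g_v$ and each $v\ne o$ a coupling $J_v$ to its parent. Since $T_h\pi=\pi$, there are cavity fields $\xi_v=h+g_v+\sum_{k\text{ child of }v}u(J_k,\xi_k)$ that are i.i.d.\ with law $\pi$ in each generation. The covariance of $\sigma_o$ and $\sigma_v$ on the tree is $\sech^2(\xi_o)\prod_k\theta(J_k,\xi_k)$, where $k\neq o$ runs along the path to $v$. Let $W_r$ be the sum of the $\alpha$-th powers of these covariances over generation $r$.

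\begin{theorem}\label{thm:main}
Let $h\in\cR$ and $\bP(h+g\ne0)>0$. Then $W_r$ converges in $L^2$ to a limit $W$ with $\bE W>0$, and as $N\to\infty$
\be\label{eq:main} N^{1/\alpha}m_{12}\ \limlaw\ \bigg(\frac{\Gamma(1-\alpha)}{\alpha\,|\rho'(\alpha)|\,\bE W}\bigg)^{1/\alpha}S_\alpha\,W^{1/\alpha}\,(W')^{1/\alpha}. \ee
Here $S_\alpha,W,W'$ are independent, $W'$ is a copy of $W$, and $\bE e^{-\lambda S_\alpha}=e^{-\lambda^\alpha}$ for $\lambda\ge0$.
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}[1)]
\item The points outside $\cR$ are phase transitions. By Theorem \ref{thm:bethe}, at such a point either the magnetization $F'$ jumps or $\rho_{\pi_h}(1)=1$, that is, $\alpha=1$. We prove no limit law there. In particular, the coexistence point $h=0$ of a symmetric field in the ordered phase is not covered.
\item If $h+g$ is bounded below by a positive constant, then $F'$ is concave near $h$ by the GHS inequality, so $h\in\cR$. Thus \eqref{eq:main} holds for the ferromagnet in any uniform field $h>0$ at any temperature.
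\item Morone, Parisi and Ricci-Tersenghi \cite{MPR} computed the moments of correlations at a given distance on the Bethe lattice by the cavity method, using the transfer operator behind $\rho$. Bounds on correlations in random graphs in terms of short paths are known in the uniqueness regime \cite{ATW}. We know of no published limit law for $m_{12}$ in this model.
\item For a uniform field, the Bethe formula is due to Dembo and Montanari \cite{DM}. Our proof of Theorem \ref{thm:bethe} combines three known ideas: the FKG inequality forces replica symmetry \cite{KRZ,Cha}, replica symmetry allows one to evaluate the cavity increment \cite{ASS,CP}, and the Bethe free energy is a lower bound for ferromagnets \cite{Ru}.
\end{enumerate}

Here is the mechanism behind \eqref{eq:main}. Let a superscript $(V)$ indicate that the vertices in $V$ are deleted, and let $t_{ik}=\tanh J_{ik}$. Treating the neighbours of $i$ as independent in $G\setminus\{i\}$ suggests
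\be\label{eq:step} m_{ij}\approx\sum_{k\sim i}a_{ik}\,m^{(i)}_{kj},\qquad a_{ik}=\frac{(1-m_i^2)\,t_{ik}}{1-t_{ik}^2\big(m_k^{(i)}\big)^2}. \ee
Iterating as in \cite{BSV} produces a sum over self-avoiding paths $\gamma=(v_0,\dots,v_r)$ with weights
\be\label{eq:w} w(\gamma)=\sech^2(\xi_0)\prod_{l=1}^r\theta(J_{v_{l-1}v_l},\xi_l),\qquad \xi_l=\artanh m_{v_l}^{(v_0,\dots,v_{l-1})}. \ee
On average about $d^r/N$ paths of length $r$ join $1$ to $2$, and their weights should be distributed like $\kappa_r$. Renewal theory gives $\sum_rd^r\bP(\kappa_r>s)\asymp s^{-\alpha}$, so the heaviest paths weigh about $N^{-1/\alpha}$. Since $\alpha<1$, a few of them dominate the sum. Their statistics resemble those of near-optimal paths in first passage percolation \cite{BHH}, although here the weights are not products of independent factors.

The difficulty is that $N^{-1/\alpha}$ is smaller than $1/N$, possibly by a large power of $N$. Moreover, the dominant paths lie in atypical environments. The errors in \eqref{eq:step} must therefore be bounded relative to the terms themselves. We make the argument rigorous in two steps. Let $\Gamma_N$ be the set of self-avoiding paths in $G$ from $1$ to $2$ with at most $n=\lceil K\log N\rceil$ edges, and put $\delta=1/50$.

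\begin{prop}\label{prop:path}
Let $h\in\cR$ and $p\in(\alpha,1)$. If the constant $K$ is large enough, then
\[ \bE\Big|m_{12}-\sum_{\gamma\in\Gamma_N}w(\gamma)\Big|^p\le CN^{-1-\delta p}. \]
\end{prop}

\begin{prop}\label{prop:cox}
Under the assumptions of Theorem \ref{thm:main}, $W_r\to W$ in $L^2$ and $\bE W>0$. If $K$ is large enough, the point process $\{N^{1/\alpha}w(\gamma):\gamma\in\Gamma_N\}$ on $(0,\infty]$ converges in law. Given $W$ and $W'$, its limit $\Xi$ is a Poisson process with intensity
\be\label{eq:intensity} \frac{WW'}{|\rho'(\alpha)|\,\bE W}\,x^{-1-\alpha}\,dx. \ee
Moreover, for all $\eta>0$,
\be\label{eq:small} \limsup_{N\to\infty}\bE\sum_{\gamma\in\Gamma_N}\min\{N^{1/\alpha}w(\gamma),\eta\}\le C\eta^{1-\alpha}. \ee
\end{prop}

In particular, when $\Xi$ is not empty, its ranked points divided by their sum follow the Poisson--Dirichlet law with parameters $(\alpha,0)$. This is the limit law of the shares that the individual paths contribute to the covariance.

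\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $p\in(\alpha,1)$ with $p/\alpha<1+\delta p$. By Prop.\ \ref{prop:path}, $N^{1/\alpha}(m_{12}-\sum_\gamma w(\gamma))\to0$ in probability. By Prop.\ \ref{prop:cox}, $\sum_\gamma(N^{1/\alpha}w(\gamma)-\eta)_+$ converges in law to $\sum_{x\in\Xi}(x-\eta)_+$, and \eqref{eq:small} allows us to send $\eta\to0$. Hence $N^{1/\alpha}m_{12}\limlaw\sum_{x\in\Xi}x$. The identity $\int_0^\infty(1-e^{-\lambda x})x^{-1-\alpha}dx=\lambda^\alpha\Gamma(1-\alpha)/\alpha$ gives \eqref{eq:main}.
\end{proof}

Section \ref{sec:aux} collects tools, and Section \ref{sec:rs} proves Theorem \ref{thm:bethe} together with a rate of convergence. The two propositions are proved in Sections \ref{sec:path} and \ref{sec:cox}.

\section{Notation and Preliminary Results}\label{sec:aux}

Constants $c,C>0$ do not depend on $N$. We set $t_*=\tanh\beta<1$ and write $\av$ for the average over all vertices of the graph at hand. The \emph{effective field} of a spin is the $\artanh$ of its mean. It is $1$-Lipschitz in each external field. For laws $\mu,\mu'$ on $\bR$, let $\bd(\mu,\mu')$ be the Wasserstein-$1$ distance between their images under $\tanh$. The map $T_h\mu$ is Lipschitz in $(h,\mu)$ for this distance. An event holds \emph{with overwhelming probability} if its complement has probability $O(N^{-A})$ for every $A$. By the FKG inequality, $m_{ij}\ge0$, so each magnetization increases with each field.

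\subsection*{Chains and trees}

Consider a chain with fields $y_0,\dots,y_r$ and couplings $J_1,\dots,J_r$, and put $t_l=\tanh J_l$. Let $\xi_r=y_r$ and $\xi_{l-1}=y_{l-1}+u(J_l,\xi_l)$. The covariance of the end spins is
\be\label{eq:chain} \kappa=\sech^2(\xi_0)\prod_{l=1}^r\theta(J_l,\xi_l)=\mathcal Z^{-2}\prod_{l=0}^r\sech^2(y_l)\prod_{l=1}^rt_l, \ee
where $\mathcal Z$ is the mean of $\prod_l(1+t_l\sigma_{l-1}\sigma_l)$ for independent spins with means $\tanh y_l$. The first formula is the chain rule for $\partial\tanh\xi_0/\partial y_r$. The second holds because $\kappa$ is four times the determinant of the joint law of $(\sigma_0,\sigma_r)$, which is a product of $2\times2$ matrices. We use three consequences.
\begin{itemize}
\item[(C1)] $0<\theta\le t_*$ and $\kappa\le t_*^r$. Both $\log\theta$ and $\log\kappa$ are $2$-Lipschitz in each field.
\item[(C2)] If deleting edge $l$ leaves two chains with covariances $\kappa',\kappa''$ and magnetizations $m',m''$ at the cut, then $\kappa=\kappa'\kappa''t_l(1+t_lm'm'')^{-2}\le C\kappa'\kappa''$.
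\item[(C3)] An arbitrary change of $y_l$ changes $\kappa\cosh^2(y_l)$ by at most a constant factor.
\end{itemize}

In the random chain that defines $\kappa_r$, let $z_r$ and $z'_r$ be the effective fields of the two end spins. The second part of the next lemma is a renewal theorem of Kesten's type \cite{Ke}.

\begin{lemma}\label{lm:renewal}
\emph{(i)} For every law $\pi$ and $p>0$, we have $c\rho_\pi(p)^r\le d^r\bE\kappa_r^p\le C\rho_\pi(p)^r$. The quantity $\rho_\pi(p)$ is continuous in $\pi$ and log-convex in $p$. Also $\rho_\pi(0+)=d$ and $\rho_\pi(p+s)\le t_*^s\rho_\pi(p)$ for $s>0$.

\emph{(ii)} Let $\pi=T_h\pi$, $\bP(h+g\ne0)>0$ and $\rho_\pi(\alpha)=1$. There are $\fa>0$ and a law $\nu$ on $\bR$ such that
\begin{align}
\lim_{r\to\infty}d^r\,\bE\,\kappa_r^\alpha\phi(z_r)&=\fa\,\nu(\phi),\label{eq:pf}\\
\lim_{s\to\infty}s^{-\alpha}\sum_rd^r\,\bE f(s\kappa_r,z_r,z_r')&=\frac{\fa}{|\rho_\pi'(\alpha)|}\int f(x,z,z')\,\frac{dx}{x^{1+\alpha}}\,\nu(dz)\nu(dz')\label{eq:renewal}
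\end{align}
for all bounded continuous $\phi$ and $f$, with $f$ vanishing for small $x$. In particular,
\be\label{eq:tail} \sum_rd^r\,\bP(\kappa_r\ge s)\le Cs^{-\alpha}\qquad(s>0). \ee
\end{lemma}

\begin{proof}
For $\operatorname{Re}p>0$ and $y\sim\pi$, define an operator on the Lipschitz functions on $[-\beta,\beta]$ by
\[ \cL_pf(x)=d\,\bE\,\theta(J,y+x)^pf\big(u(J,y+x)\big). \]
It is analytic in $p$. By \eqref{eq:chain}, $d^r\bE\kappa_r^p\phi(z_r)=\cL_p^rf_p(0)$, where $f_p(x)=\bE\sech^{2p}(y+x)\phi(y+x)$. The maps $x\mapsto u(J,y+x)$ contract by the factor $t_*$. So by (C1), the logarithm of the product of the weights $\theta$ along any sequence of these maps is $C$-Lipschitz in the starting point.

For real $p$ it follows that $\cL_p^r1$ is comparable to $\rho_\pi(p)^r$, with constants that depend only on $p$ and $\beta$. This gives the two-sided bound and the continuity in $\pi$. The rest of (i) follows from H\"older's inequality and $0<\theta\le t_*$.

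The same distortion bound gives
\[ \operatorname{Lip}(\cL_p^rf)\le C_p\,\rho_\pi(\operatorname{Re}p)^r\big(t_*^r\operatorname{Lip}f+\|f\|_\infty\big). \]
By Hennion's theorem \cite{He}, the essential spectral radius of $\cL_p$ is at most $t_*\rho_\pi(\operatorname{Re}p)$. A Ces\`aro limit of $\cL_\alpha^r1$ is a strictly positive fixed function $\varphi$. Consider the Markov operator $Pf=\cL_\alpha(\varphi f)/\varphi$. By the distortion bound, two of its chains can be coupled to use the same maps for $r$ steps with probability at least $c$, uniformly in $r$. Hence $\operatorname{osc}P^rf\le(1-c)\operatorname{osc}f+2\beta t_*^r\operatorname{Lip}f$, and all peripheral eigenfunctions of $P$ are constant. Thus $\cL_\alpha$ has a spectral gap and, after normalizing $\varphi$, $\cL_\alpha^rf\to\varphi\,\nu_0(f)$ for a probability measure $\nu_0$. This proves \eqref{eq:pf}. Also $\rho_\pi$ is analytic near $\alpha$, and $\rho_\pi'(\alpha)<0$ by (i).

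We claim that $1$ is not an eigenvalue of $\cL_{\alpha+is}$ for real $s\ne0$. An eigenfunction $f$ would satisfy $|f|\le\cL_\alpha^r|f|$, with equality on $\operatorname{supp}\nu_0$ by integration against $\nu_0$. Letting $r\to\infty$ shows that $\nu_0(|f|)>0$ and that $f$ has no zero on $\operatorname{supp}\nu_0$. For $(J,y)$ in the support with $J>0$, the set $\operatorname{supp}\nu_0$ is invariant under $x\mapsto u(J,y+x)$, so it contains the fixed point $x_*$ of this map. Equality in the triangle inequality at $x_*$ forces $q^{is}=1$ for $q=\theta(J,y+x_*)$. Now $q$ is the ratio of the two eigenvalues of the transfer matrix of the homogeneous chain, so
\[ \frac q{(1+q)^2}=\frac{1-e^{-4J}}{4\cosh^2y}. \]
Fix $J$ and a point $y^{(0)}\ne0$ in the support of $h+g$. The points $y^{(j+1)}=y^{(0)}+u(J,y^{(j)})$ lie in $\operatorname{supp}\pi$, and $|y^{(j)}|$ is strictly increasing and bounded. The corresponding values of $\log q$ are distinct and convergent. They cannot all lie in a lattice, which proves the claim.

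For bounded Lipschitz $\phi\ge0$, the Mellin transform $\sum_rd^r\bE\kappa_r^p\phi(z_r)=(1-\cL_p)^{-1}f_p(0)$ therefore extends analytically across $\operatorname{Re}p=\alpha$, except for a simple pole at $\alpha$ with residue $\fa\nu(\phi)/|\rho_\pi'(\alpha)|$. The Wiener--Ikehara theorem \cite[Ch.~III]{Ko} yields
\[ s^\alpha\sum_rd^r\,\bE[\phi(z_r);\kappa_r\ge s]\to\frac{\fa\,\nu(\phi)}{\alpha|\rho_\pi'(\alpha)|}\qquad(s\to0). \]
To insert a factor $\psi(z_r')$, replace $z_r'$ by its value in the chain formed by the last $j$ sites. The error is at most $Ct_*^j$. The new factor depends only on the first $j$ applications of $\cL_p$, so the same argument applies. The residue is $\nu(\phi)$ times a linear functional of $\psi$. Let $j\to\infty$. The limit is a product measure in $(z,z')$, and its two factors agree because the law of the chain is invariant under reversal. This gives \eqref{eq:renewal}.
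\end{proof}

On a finite tree with root $o$, for a leaf $v$ with external field $z_v$, we write
\be\label{eq:A} A_v=\cosh^2(z_v)\,\langle\sigma_o;\sigma_v\rangle=\frac{\partial m_o}{\partial\tanh z_v},\qquad \bar A_v=\sup_{z_v}A_v. \ee
Cut the Galton--Watson tree at generation $L$, and give that generation i.i.d.\ fields with law $\pi=T_h\pi$. By the Mecke formula for Poisson offspring, the side branches of a distinguished path act on it as i.i.d.\ fields with law $\pi$. So (C2) gives $\bar A_v\le C$ and
\be\label{eq:Abound} \bE\sum_{|v|=L}\bar A_v^{\,p}\le C\rho_\pi(p)^L. \ee

\subsection*{The cavity formula}

Put $\bar\sigma_k=\sigma_k-m_k$. We call a graph with $N'\sim N$ vertices, together with its couplings and fields, \emph{$(\eta,\mu)$-good} if the following two conditions hold:
\begin{itemize}
\item[(G1)] $\big\langle\one\{|\av_ks_k\bar\sigma_k|>\eta\}\big\rangle\le e^{-\sqrt N}$ for every $s\in[-1,1]^{N'}$;
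\item[(G2)] the empirical law of the effective fields is within $\bd$-distance $\eta$ of $\mu$.
\end{itemize}
For every observable $f$, choosing $s_k=\operatorname{sgn}\langle f\bar\sigma_k\rangle$ in (G1) gives
\be\label{eq:robust} \av_k|\langle f\bar\sigma_k\rangle|\le\eta\langle|f|\rangle+2e^{-\sqrt N}\|f\|_\infty. \ee
For two replicas, $Q=\av_k\bar\sigma_k\bar\sigma'_k$ satisfies $|Q|\le2\eta$ outside a set of measure $e^{-\sqrt N}$. Hence
\be\label{eq:centered} \av_{k_1,\dots,k_s}|\langle\bar\sigma_{k_1}\cdots\bar\sigma_{k_s}\rangle|\le\langle Q^s\rangle^{1/2}\le(2\eta)^{s/2}+2^se^{-\sqrt N/2}. \ee

Let $V$ be a set of vertices, and mark quantities of $G'=G\setminus V$ by a prime. Let $\cE$ be the set of edges $e=\{v_e,k_e\}$ with $v_e\in V$ and $k_e\notin V$. For $S\subset\cE$ define
\[ c_S=\Big\langle\prod_{e\in S}(\sigma_{k_e}-m'_{k_e})\Big\rangle',\quad b_e(s)=\frac{st_e}{1+st_em'_{k_e}},\quad y'_v=h_v+\sum_{e:\,v_e=v}\artanh(t_em'_{k_e}). \]
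We have $1+st_e\sigma_{k_e}=(1+st_em'_{k_e})(1+b_e(s)(\sigma_{k_e}-m'_{k_e}))$. So the law of $\sigma_V$ is the Ising measure on the induced graph $G[V]$ with fields $y'$, reweighted by
\be\label{eq:cavity} 1+\sum_{S\subset\cE,\,|S|\ge2}c_S\prod_{e\in S}b_e(\sigma_{v_e}). \ee
This factor differs from $1$ by at most $\epsilon_V=\sum_{|S|\ge2}(1-t_*)^{-|S|}|c_S|$. If $G'$ is $(\eta,\mu)$-good, then \eqref{eq:centered} gives
\be\label{eq:eps} \bE[\epsilon_V\,|\,G']\le\sum_{s\ge2}\frac{(C|V|)^s}{s!}\big(\eta^{s/2}+e^{-\sqrt N/2}\big). \ee

\section{Replica Symmetry at All Temperatures}\label{sec:rs}

Let $M_N(h)=\bE m_1$, and let $\mu_N(h)$ be the law of $\artanh m_1$. By monotonicity,
\be\label{eq:mono} \bd\big(\mu_N(h),\mu_N(h')\big)\le|M_N(h)-M_N(h')|. \ee
Put $\varepsilon=N^{-1/8}$ and $\omega=\omega_N(h)=\varepsilon+M_N(h+2\varepsilon)-M_N(h-2\varepsilon)$.

\begin{lemma}\label{lm:self}
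Uniformly in $h$, with overwhelming probability all graphs $G\setminus V$ with $|V|\le N^{1/8}$ are $(C\sqrt\omega,\mu_N(h))$-good. Moreover, $\bd(\mu_N(h),T_h\mu_N(h))\le C\sqrt\omega$.
\end{lemma}

\begin{proof}
For $s\in[-1,1]^N$, let $Z(h+\lambda s)$ be the partition function with fields $h_i+\lambda s_i$. By convexity and monotonicity, for $\lambda>0$,
\be\label{eq:sandwich} 0\le\log\frac{Z(h+\lambda s)}{Z(h)}-\lambda\, s\cdot m\le\lambda\sum_i\big(m_i(h+\lambda)-m_i(h-\lambda)\big). \ee
Consider the variables $\log(Z(h+j\varepsilon)/Z(h))$ for $|j|\le2$, and
\[ \Psi_x=\max_s\Big(\log\frac{Z(h+\varepsilon s)}{Z(h)}-\varepsilon x\sum_is_i\Big),\qquad x\in[-1,1]. \]
Deleting vertex $i$ changes each of them by at most $C(1+\deg i)$. By Burkholder's inequality for the vertex exposure martingale, their centered $L^q$ norms are at most $C_q\sqrt N$ for every $q$. So each is within $N^{0.6}$ of its mean with overwhelming probability.

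By convexity in $h$, the sum on the right of \eqref{eq:sandwich} is then at most $2N\omega$ for $\lambda=\varepsilon$. Markov's inequality gives, for all $s$,
\be\label{eq:conc} \big\langle\one\{|\av_ks_k\bar\sigma_k|>3\omega\}\big\rangle\le2e^{-\varepsilon\omega N}\le2e^{-N^{3/4}}. \ee
Also $\Psi_x/(\varepsilon N)$ is within $2\omega$ of $\av_k|m_k-x|$. Using a grid of values of $x$, we see that this average is within $C\omega$ of its mean for all $x$. A $1$-Lipschitz function on $[-1,1]$ is within $\sqrt\omega$ of a constant plus a combination of the functions $|\cdot-x|$ with total coefficient $C/\sqrt\omega$. This proves (G2) for $G$.

With overwhelming probability all degrees are at most $N^{1/8}$. The Gibbs measure of $G\setminus V$ then has density at most $e^{2\beta N^{1/4}}$ with respect to the corresponding marginal for $G$. So \eqref{eq:conc} holds for it with the bound $e^{-\sqrt N}$ and the centering $m$. It follows that $\av_k|m_k^{(V)}-m_k|\le4\omega$, and (G1) and (G2) hold for $G\setminus V$. The last claim follows from \eqref{eq:cavity} and \eqref{eq:eps} with $V=\{1\}$, and (G2).
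\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bethe}]
\emph{Step 1: limit points.} The laws $\mu_N(h)$ are tight, since $|\artanh m_1|\le|h_1|+\beta\deg1$. Suppose that $\omega_N(h)\to0$ and $\mu_N(h)\to\pi$ along a subsequence. Then $T_h\pi=\pi$ by Lemma \ref{lm:self}.

Start from $G'=G\setminus\{N\}$. The model of size $N$ arises by adding one vertex. The model of size $N-1$ arises by adding an asymptotically Poisson$(d/2)$ number of random edges. By \eqref{eq:centered} and (G2), the spins of $G'$ involved are asymptotically independent, with i.i.d.\ effective fields of law $\pi$. Therefore
\be\label{eq:ass} \Delta_N(h):=\bE\log Z_N-\bE\log Z_{N-1}\to\cB(\pi,h). \ee
The same coupling shows that $\Delta_N$ is always bounded, locally uniformly in $h$.

Next raise the field by $\lambda>0$ only in the ball of radius $L$ around $1$. The resulting mean of $m_1$ is at most $M_N(h+\lambda)$. By \eqref{eq:cavity}, it converges to the corresponding mean on the tree in \eqref{eq:Abound}. A Taylor expansion on that tree gives
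\be\label{eq:susc} \liminf\big(M_N(h+\lambda)-M_N(h)\big)\ge\lambda\sum_{r\le L}d^r\bE\kappa_r-C_L\lambda^2. \ee

\emph{Step 2: upper bound.} Let $I_{N,\Lambda}$ be the set of $h$ such that $M_N(h+\lambda)-M_N(h-\lambda)\le\Lambda\lambda$ for all $\lambda>0$. By the Hardy--Littlewood maximal inequality, its complement has measure at most $C/\Lambda$. If $h\in I_{N,\Lambda}$ along a subsequence, Step 1 applies to each limit point $\pi$, and \eqref{eq:susc} gives $\sum_rd^r\bE\kappa_r\le\Lambda$. So $\pi\in\cS_h$.

In particular, $\cS_h\ne\emptyset$ for almost every $h$. The set $\{(h,\pi):\pi\in\cS_h\}$ is closed, and it is compact over compact intervals of $h$. Thus $\cS_h$ is never empty, and $F_*(h)=\max_{\cS_h}\cB(\cdot,h)$ is locally bounded and upper semicontinuous. By \eqref{eq:ass}, $(\Delta_N-F_*)_+\one_{I_{N,\Lambda}}\to0$ pointwise. Integrate over a bounded interval $I$, let $\Lambda\to\infty$, and take Ces\`aro means. This gives $\limsup_N\int_IN^{-1}\bE\log Z_N\,dh\le\int_IF_*\,dh$. The integrands on the left are $1$-Lipschitz in $h$. Shrinking $I$ to a point gives $\limsup_N N^{-1}\bE\log Z_N\le F_*(h)$ for every $h$.

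\emph{Step 3: lower bound.} Let $\mathsf H(m)$ be the entropy of a spin with mean $m$. Let $\mathsf e(J,m,m')$ be the maximum of $J\,E\sigma\sigma'$ minus the mutual information of $\sigma$ and $\sigma'$, over joint laws with means $m,m'$. Ruozzi's theorem \cite{Ru} states that for nonnegative couplings, arbitrary fields and every $\hat m\in[-1,1]^N$,
\be\label{eq:ruozzi} \log Z_N\ge\mathsf B(\hat m):=\sum_i\big(h_i\hat m_i+\mathsf H(\hat m_i)\big)+\sum_{\{i,j\}\in G}\mathsf e(J_{ij},\hat m_i,\hat m_j). \ee
Let $\pi\in\cS_h$, and consider the tree with cavity fields of law $\pi$. Condition $m_o=\tanh\xi_o$ on the first $L$ generations with their couplings and external fields. By the Efron--Stein inequality and \eqref{eq:Abound}, the mean conditional variance is at most $C\rho_\pi(2)^L\le Ct_*^L$. Let $\hat m_i$ be the conditional mean, evaluated on the ball of radius $L$ around $i$ in $G$, or $0$ if this ball is not a tree. By local convergence,
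\be\label{eq:local} \lim_{L\to\infty}\lim_{N\to\infty}\frac{\bE\,\mathsf B(\hat m)}N=\bE\Big[h_om_o+\mathsf H(m_o)+\frac12\sum_{k\sim o}\mathsf e(J_k,m_o,m_k)\Big]=\cB(\pi,h). \ee
To check the last equality, let $Z_o$ and $Z_{ok}$ be the arguments of the two logarithms in $\cB$. Let $\ell_{k\to o}$ be the Gibbs mean of $\log(\cosh J_k+\sigma_o\sinh J_k\tanh\xi_k)$, and define $\ell_{o\to k}$ symmetrically. Then
\[ h_om_o+\mathsf H(m_o)=\log Z_o-\sum_k\ell_{k\to o},\qquad \mathsf e(J_k,m_o,m_k)=\ell_{k\to o}+\ell_{o\to k}-\log Z_{ok}. \]
By the Mecke formula, an edge at the root joins two independent copies of the tree. So the terms $\ell$ cancel in expectation. Steps 2 and 3 prove that $F=F_*$.

\emph{Step 4: uniqueness.} Let $F$ be differentiable at $h$, and let $\pi$ be a maximizer. Apply \eqref{eq:ruozzi} with fields $h_i+\lambda s_i$, where $s_i=\operatorname{sgn}(\hat m_i-m_i)$, and compare with \eqref{eq:sandwich}. We get
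\[ \bE|\hat m_1-m_1|\le\frac{\bE\log Z_N-\bE\,\mathsf B(\hat m)}{\lambda N}+M_N(h+\lambda)-M_N(h-\lambda). \]
The right side vanishes as $N\to\infty$, $L\to\infty$ and $\lambda\to0$, in this order. Hence $\mu_N(h)\to\pi$, and the maximizer is unique.

\emph{Step 5: stability.} If $h\in\cR$, then $F$ is differentiable at $h$ and $\omega_N(h)\to0$. Integrating \eqref{eq:susc} in $\lambda$ gives $\sum_rd^r\bE\kappa_r<\infty$, so $\rho_{\pi_h}(1)<1$.

Conversely, let $F$ be differentiable at $h$ with $\rho_{\pi_h}(1)<1$. Choose $L$ such that \eqref{eq:Abound} is at most $1/4$ for $p=1$. By continuity, $\bE\sum_{|v|=L}\bar A_v\le1/2$ for all $h'$ near $h$ and all leaf laws in a $\bd$-ball around $\pi_h$. For $\mu,\mu'$ in this ball, couple the two values at each leaf optimally, and switch the leaves from one value to the other at independent uniform times. When $v$ switches, the other leaves are i.i.d.\ with a mixture of $\mu$ and $\mu'$, which lies in the ball. Hence
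\be\label{eq:contract} \bd(T_{h'}^L\mu,T_{h'}^L\mu')\le\tfrac12\bd(\mu,\mu'). \ee
By \eqref{eq:mono}, $\pi_{h'}$ lies in the ball for all differentiability points $h'$ near $h$. By \eqref{eq:contract}, $\pi_{h'}$ is Lipschitz in $h'$ there, and so is $F'(h')=\int\tanh\,d\pi_{h'}$. Thus a neighbourhood of $h$ lies in $\cR$. Finally, $\cR$ has full measure because $F$ is convex.
\end{proof}

From now on $h\in\cR$, and \emph{good} means $(N^{-\delta},\pi)$-good.

\begin{prop}\label{prop:good}
With overwhelming probability, all graphs $G\setminus V$ with $|V|\le N^{1/8}$ are good.
\end{prop}

\begin{proof}
Let $\lambda=N^{-1/24}$. By the maximal inequality, there are points $h_\pm\in h\pm[\lambda,2\lambda]$ in $I_{N,C/\lambda}$. At these points $\omega_N\le C\varepsilon/\lambda=C\lambda^2$. By Lemma \ref{lm:self}, $\mu=\mu_N(h_\pm)$ satisfies $\bd(\mu,T_h^L\mu)\le C\lambda$. By \eqref{eq:mono} and Step 4, $\mu\to\pi$. So \eqref{eq:contract} applies and gives $\bd(\mu,\pi)\le C\lambda$. By monotonicity, $\omega_N(h)\le C\lambda$ and $\bd(\mu_N(h),\pi)\le C\lambda$. Now apply Lemma \ref{lm:self} at $h$, and note that $1/48>\delta$.
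\end{proof}

\section{Proof of the Path Representation}\label{sec:path}

We first compare path weights with chain covariances. Everything in this section also holds, with the same proofs, after deleting $O(\log N)$ prescribed vertices from $G$.

Let $U$ be a fixed graph with vertex set $V\subset\{1,\dots,N\}$ and with $O(\log N)$ vertices and edges. We condition on $U\subset G$ and on $G'=G\setminus V$, which we assume to be good. The fields $y_v'$ in \eqref{eq:cavity} are then independent. By (G2) and $T_h\pi=\pi$, we can couple them, independently for each $v$ and keeping $h_v$ fixed, to fields $y_v\sim\pi$ with $\bE|y_v-y'_v|\le CN^{-\delta}$. The difference is at most $\beta$ times the sum of a binomial and a Poisson variable. So Cauchy--Schwarz gives, for each fixed $\lambda>0$,
\be\label{eq:couple} \bE e^{\lambda|y_v-y_v'|}\le1+C_\lambda N^{-\delta/2}. \ee
For a path $\gamma$ in $U$, let $\kappa(\gamma)$ be the covariance of the chain $\gamma$ with fields $y$. Let $w_U(\gamma)$ be the weight \eqref{eq:w} computed in the graph $U$ with fields $y$. Let $j(\gamma)$ be the number of edges of $U$ that meet $\gamma$ without belonging to it.

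The comparison has to remain valid for paths of atypically large weight. A \emph{tilt} $\Theta$ is a product of $p$-th powers of the covariances $\kappa$ of vertex-disjoint paths in $U$. Let $\bP_\Theta$ be the law with density $\Theta/\bE\Theta$. By (C3),
\be\label{eq:tilt} \Theta\le C\int\Theta\,\pi(dy_v)\qquad\text{for every }v\in V. \ee

\begin{lemma}\label{lm:plant}
The following statements hold for large $N$, uniformly in $U$, good $G'$ and tilts $\Theta$.

\emph{(a)} For each path $\gamma$ in $U$ there is a variable $\zeta(\gamma)\ge0$, with $\bE_\Theta e^{\lambda\zeta(\gamma)}\le1+N^{-\delta/3}$ for each fixed $\lambda$, such that on $\{|\cE|\le N^{1/4}\}$
\[ |\log w(\gamma)-\log\kappa(\gamma)|\le2\beta j(\gamma)+2\zeta(\gamma). \]
This remains true if one prescribed edge between $V$ and $G'$ is conditioned to be present and is counted in $j(\gamma)$. Also $|\log w_U(\gamma)-\log\kappa(\gamma)|\le2\beta j(\gamma)$.

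\emph{(b)} With $\bP_\Theta$-probability at least $1-N^{-\delta/3}$, we have $|\log w(\gamma)-\log w_U(\gamma)|\le N^{-\delta/3}$ for all paths $\gamma$ in $U$.
\end{lemma}

\begin{proof}
(a) Let $\gamma=(v_0,\dots,v_r)$ and $G_l=G\setminus\{v_0,\dots,v_l\}$. List the neighbours $k$ of $v=v_l$ in $G_l$ as follows: first $v_{l+1}$ if $l<r$, then the other neighbours in $V$ and the prescribed one, and then the rest in uniformly random order. Adding these edges one at a time gives the exact formula
\[ \xi_l=h_v+\sum_k\frac12\log\frac{1+t_{vk}m_k^+}{1-t_{vk}m_k^-}. \]
Here $m_k^\pm$ is the magnetization of $k$ in $G_l$ with extra fields $\pm J_{vk'}$ on the earlier neighbours $k'$. Each term is bounded by $\beta$, and the term of $v_{l+1}$ equals $u(J_{v_lv_{l+1}},\xi_{l+1})$. By \eqref{eq:chain}, $w(\gamma)$ is therefore a chain covariance. The field of this chain at $v$ differs from $y_v$ by at most $\beta$ for each neighbour of the second kind, plus
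\[ \zeta_v=|y_v-y_v'|+C\sum_{k\text{ of the third kind}}\big(|m_k^+-m_k'|+|m_k^--m_k'|\big). \]
Call an edge of $G[V]$ outside $U$ a chord. By (C1), the stated inequality holds when $\zeta(\gamma)$ is $\sum_v\zeta_v$ plus $\beta$ times the number of chords. The same formula, applied in $U$, gives the claim about $w_U$.

Reveal the edges and couplings inside $V$ first. Then reveal the data of the vertices of $V\setminus\gamma$, and then those of $v_r,\dots,v_0$ in turn. The data of $v$ are $h_v$, $y_v$ and its edges to $G'$ with their couplings. Omit the terms of $\zeta_v$ that belong to edges revealed after the first $N^{1/4}$ edges of $\cE$. This changes nothing on $\{|\cE|\le N^{1/4}\}$.

When a neighbour $k$ of the third kind is revealed, it is uniform among the remaining vertices of $G'$, and the two measures that define $m^\pm$ are already known. Their marginals on $G'$ have density at most $Ce^{2\beta N^{1/4}}$. By \eqref{eq:robust}, the term of $k$ has conditional mean at most $CN^{-\delta}$, and it is bounded. Together with \eqref{eq:couple}, this shows that $e^{\lambda\zeta_v}-1$ has mean at most $C_\lambda N^{-\delta/2}$, given everything revealed before $v$. By \eqref{eq:tilt}, passing to $\bP_\Theta$ multiplies the conditional law of the data of $v$ by a density at most $C$. So the same bound holds under $\bP_\Theta$. We multiply these bounds over the $O(\log N)$ vertices. The chords are independent of $\Theta$ and contribute a factor $1+O(N^{-1}\log^2N)$.

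(b) Suppose there are no chords and $\epsilon_V\le1/2$. Apply \eqref{eq:cavity} in each graph $G\setminus\{v_0,\dots,v_{l-1}\}$. It shows that $\xi_l$ is within $C\epsilon_V+\sum_v|y_v-y_v'|$ of its counterpart in $U$. By (C1),
\[ |\log w(\gamma)-\log w_U(\gamma)|\le C|V|\Big(\epsilon_V+\sum_v|y_v-y'_v|\Big). \]
A term of $\epsilon_V$ with $|S|=s$ involves the data of at most $s$ vertices. By \eqref{eq:tilt}, the bound \eqref{eq:eps} thus holds under $\bP_\Theta$ with a larger $C$. So the right side above has $\bP_\Theta$-mean $O(N^{-\delta}\log^3N)$, and Markov's inequality finishes the proof.
\end{proof}

The next lemma bounds the error in \eqref{eq:step} relative to the covariances themselves. For $j\ne i$, set $R_{ij}=m_{ij}-\sum_{k\sim i}a_{ik}m_{kj}^{(i)}$.

\begin{lemma}\label{lm:step}
If $G'=G\setminus\{i\}$ is good and $0<p\le1$, then
\[ \bE\big[|R_{ij}|^p\,\big|\,G'\big]\le CN^{-\delta p}\av_k(m'_{kj})^p+Ce^{-p\sqrt N}. \]
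\end{lemma}

\begin{proof}
Use the notation of \eqref{eq:cavity} with $V=\{i\}$, and identify edges with neighbours. Let $D=\deg i$, center the spins at $m'$, and write $\bar\sigma_S=\prod_{k\in S}\bar\sigma_k$. With $\Phi_\pm=\prod_{k\sim i}(1+b_k(\pm1)\bar\sigma_k)$, conditioning on $\sigma_i$ gives
\[ m_{ij}=\frac{1-m_i^2}2\bigg(\frac{\langle\Phi_+;\sigma_j\rangle'}{\langle\Phi_+\rangle'}-\frac{\langle\Phi_-;\sigma_j\rangle'}{\langle\Phi_-\rangle'}\bigg). \]
Keeping only the linear terms in the numerators and replacing the denominators by $1$ yields $\sum_ka_{ik}m'_{kj}$. Since $\Phi_\pm\ge e^{-2\beta D}$,
\be\label{eq:R} |R_{ij}|\le C^D\sum_{|S|\ge2}\Big(|\langle\bar\sigma_S;\sigma_j\rangle'|+|c_S|\sum_{k\sim i}m'_{kj}\Big). \ee

By the FKG inequality, the two measures $\langle\,\cdot\,|\,\sigma_j=\pm1\rangle'$ have a coupling with $\sigma^+\ge\sigma^-$, which depends only on $G'$ and $j$. Write $E$ for its expectation and $\chi=(1-(m_j')^2)/2$. Then $\langle f;\sigma_j\rangle'=\chi E[f(\sigma^+)-f(\sigma^-)]$. For $S=(k_1,\dots,k_s)$, telescoping gives
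\[ \langle\bar\sigma_S;\sigma_j\rangle'=\sum_{a=1}^s\chi\,E\Big[(\sigma^+_{k_a}-\sigma^-_{k_a})\prod_{b<a}\bar\sigma^-_{k_b}\prod_{b>a}\bar\sigma^+_{k_b}\Big]. \]
Fix $a$ and one $b\ne a$, and condition on the replica that carries $k_b$. The law of this replica, multiplied by $\chi$, has density at most $2$ with respect to $\langle\cdot\rangle'$. So the $a$-th term equals $\langle f\bar\sigma_{k_b}\rangle'$, where $f$ does not depend on $k_b$ and $\|f\|_\infty\le2^s$. Because $\sigma_{k_a}^+-\sigma_{k_a}^-\ge0$, we also have $\langle|f|\rangle'\le2^sm'_{k_aj}$. By \eqref{eq:robust}, the absolute value of this term, averaged over $k_b$, is at most $2^s(N^{-\delta}m'_{k_aj}+2e^{-\sqrt N})$.

The terms $|c_S|m'_{kj}$ obey the same bound, by averaging over an element of $S$ other than $k$. Now take the $p$-th power of \eqref{eq:R}. Use subadditivity for the sums and Jensen's inequality for the average just taken. Given $D$, the neighbours are uniformly distributed, and $\bE C^D$ is bounded. This proves the lemma.
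\end{proof}

\begin{proof}[Proof of Prop.\ \ref{prop:path}]
For a self-avoiding path $\gamma=(v_0,\dots,v_l)$ with $v_0=1$, put $V(\gamma)=\{v_0,\dots,v_{l-1}\}$ and $a(\gamma)=\prod_{i<l}a_{v_iv_{i+1}}^{(v_0,\dots,v_{i-1})}$. If $v_l=2$, then $a(\gamma)m_{22}^{(V(\gamma))}=w(\gamma)$. Iterating the definition of $R$ therefore gives the exact identity
\be\label{eq:expansion} m_{12}-\sum_{\gamma\in\Gamma_N}w(\gamma)=\sum_{l=0}^{n-1}\sum_{|\gamma|=l}a(\gamma)R^{(V(\gamma))}_{v_l2}+\sum_{|\gamma|=n}a(\gamma)m^{(V(\gamma))}_{v_n2}. \ee
On the right, $\gamma$ runs over the self-avoiding paths in $G$ that start at $1$ and avoid $2$.

There are at most $N^l$ candidate paths of length $l$, and each is present with probability $(d/N)^l$. Since $d^n$ is a power of $N$ and all summands are $O(N)$, we may restrict each summand to events of overwhelming probability. For $l\ge1$ we have $a(\gamma)\le Cw((v_0,\dots,v_{l-1}))$. Apply Lemma \ref{lm:plant}(a) to this shorter path, with the prescribed edge $\{v_{l-1},v_l\}$ and the tilt $\kappa^p$. It shows that the mean of $a(\gamma)^p$, given $\gamma\subset G$ and a good $G\setminus V(\gamma)$, is at most $C\bE\kappa_{l-1}^p$. The second factor in each summand of \eqref{eq:expansion} depends only on $G\setminus V(\gamma)$.

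Let $B_s$ be the maximum of $\bE m_{12}^p$ over the graphs obtained by deleting at most $sn$ prescribed vertices other than $1$ and $2$. Use subadditivity of $x\mapsto x^p$ and Lemma \ref{lm:step}, in which the term $k=j$ contributes $O(1/N)$. We obtain
\be\label{eq:closing}\begin{split} \bE\Big|m_{12}-\sum_{\gamma\in\Gamma_N}w(\gamma)\Big|^p&\le C\sum_{l<n}\rho(p)^lN^{-\delta p}\Big(B_1+\frac1N\Big)+C\rho(p)^n+N^{-2}\\ &\le CN^{-\delta p}\Big(B_1+\frac1N\Big).\end{split} \ee
Here we used $\rho(p)<1$ and chose $K$ such that $\rho(p)^n\le N^{-2}$. Lemma \ref{lm:plant}(a) also gives $\bE\sum_{\gamma\in\Gamma_N}w(\gamma)^p\le C/N$. Both bounds hold for the graphs with deleted vertices too, so
\[ B_s\le C_sN^{-1}+C_sN^{-\delta p}B_{s+1}. \]
Since $B_s\le1$, iterating $\lceil1/(\delta p)\rceil$ times gives $B_1\le C/N$. Inserting this in \eqref{eq:closing} finishes the proof.
\end{proof}

\section{Limiting Distribution of the Path Weights}\label{sec:cox}

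We prove Prop.\ \ref{prop:cox} by computing factorial moments. Let $\mathcal T_{k,L}$ be the finite set of shapes of rooted trees with $k$ labelled leaves, all at depth $L$. Give $S\in\mathcal T_{k,L}$ independent couplings, fields $z_1,\dots,z_k$ at the leaves, and i.i.d.\ fields with law $\pi$ elsewhere. With $A_i(z)$ as in \eqref{eq:A} and $|S|$ the number of edges, set
\[ \mathcal M_k(L)=\fa^k\sum_{S\in\mathcal T_{k,L}}d^{|S|}\,\bE\int\prod_{i=1}^kA_i(z)^\alpha\,\nu^{\otimes k}(dz). \]

\begin{lemma}\label{lm:W}
$W_r$ converges in $L^2$ to a limit $W$ with $\bE W=\fa$. For every $k$,
\[ \bE W^k=\lim_{L\to\infty}\mathcal M_k(L)\le C^kk!. \]
\end{lemma}

\begin{proof}
Expand $\bE W_{r_1}\cdots W_{r_k}$ as a sum over $k$ paths from the root. By the Mecke formula, each shape of their union has weight $d^{\#\text{edges}}$ and carries i.i.d.\ fields with law $\pi$. Add the paths one at a time. By (C1), (C2) and $\rho(\alpha)=1$, a path that shares exactly $l$ edges with the earlier ones contributes a factor at most $C_kt_*^{\alpha l}$. So the moment is bounded, and the tuples in which two paths have the same vertex at depth $L$ contribute $O_k(t_*^{\alpha L})$.

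In the other tuples, the union is some $S\in\mathcal T_{k,L}$ with an independent chain starting at each leaf. By (C2), the $i$-th covariance is $A_i(z)$ times the covariance of the $i$-th chain. Here $z_i$ is the effective field at the first site of that chain, taken in isolation. By \eqref{eq:pf}, these tuples contribute $\mathcal M_k(L)+o(1)$ as $\min_ir_i\to\infty$. Hence $\bE W_{r_1}\cdots W_{r_k}\to\lim_L\mathcal M_k(L)$. The case $k=2$ shows that $W_r$ is Cauchy in $L^2$, and the bounds on all moments identify $\bE W^k$. Also $\bE W_r=d^r\bE\kappa_r^\alpha\to\fa$.

The variable $X=\cosh^{2\alpha}(\xi_o)W\ge W$ satisfies $X=\sum_{v\sim o}\theta(J_v,\xi_v)^\alpha X_v$, where $X_v$ is its analogue for the subtree of $v$. It has all moments, since $\theta(J,x)\le C\sech^2x$. It is compound Poisson, so its $j$-th cumulant is at most $d\,t_*^{\alpha j}\bE X^j$. For $x_k=\bE X^k/k!$, the moment-cumulant recursion gives
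\[ kx_k\le\sum_{j=1}^kj\,d\,t_*^{\alpha j}\,x_jx_{k-j}. \]
Thus $x_k\le\max_{0<j<k}x_jx_{k-j}$ for large $k$, and $x_k\le C^k$ by induction.
\end{proof}

\begin{proof}[Proof of Prop.\ \ref{prop:cox}]
Take $K$ so large that $t_*^n\le N^{-2/\alpha}$. Fix $\eta>0$ and put $\tau=\eta N^{-1/\alpha}$. Let $f_1,\dots,f_k\ge0$ be bounded functions that vanish on $(0,\eta]$ and are Lipschitz in $\log x$. We claim that
\be\label{eq:factorial} \bE\sum_{\substack{\gamma_1,\dots,\gamma_k\in\Gamma_N\\ \text{distinct}}}\prod_if_i\big(N^{1/\alpha}w(\gamma_i)\big)\longrightarrow(\bE W^k)^2\prod_i\frac1{\fa|\rho'(\alpha)|}\int f_i(x)\frac{dx}{x^{1+\alpha}}. \ee
In Steps 1 to 3, constants may depend on $k$ and the $f_i$.

\emph{Step 1: reduction to independent fields.} Consider a tuple of paths in the complete graph. Let $U_0$ consist of the vertices $1$ and $2$, and let $U_i=U_{i-1}\cup\gamma_i$ and $U=U_k$. An \emph{excursion} of $\gamma_i$ is a subpath that has its endpoints, but no edge and no other vertex, in $U_{i-1}$. Let $q_i$ be the number of excursions of $\gamma_i$, let $q=\sum_iq_i$, and let $k'=\#\{i:q_i\ge1\}$. Then $j(\gamma_i)\le Cq$, and the cycle space of $U$ has dimension $q-1$.

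For an excursion $\mathsf x$, let $\kappa^\circ(\mathsf x)$ be the covariance $\kappa$ of its interior, or $1$ if the interior is empty. The interiors are disjoint, so $\Theta=\prod_{\mathsf x}\kappa^\circ(\mathsf x)^p$ is a tilt. Here $p>\alpha$ is chosen below.

An excursion with $r$ edges can be chosen in at most $CN^{r-1}\log^2N$ ways, and it is present with probability $(d/N)^r$. Given its excursions, the rest of $\gamma_i$ is a set of edges of $U_{i-1}$ with prescribed degree parities, which leaves at most $2^q$ choices. As $\rho(p)<1$, for given $q_1,\dots,q_k$ we get
\be\label{eq:count} \sum_{\text{tuples}}\bP(U\subset G)\,\bE\Theta\le\big(CN^{-1}\log^2N\big)^q. \ee
The same count shows that the sum of $\bP(U\subset G)$ over all tuples is at most a power of $N$. So we may assume that $G\setminus V$ is good and $|\cE|\le N^{1/4}$. By Lemma \ref{lm:plant}(a) and (C2),
\[ \prod_if_i\big(N^{1/\alpha}w(\gamma_i)\big)\le C\prod_{i:\,q_i\ge1}\Big(\frac{w(\gamma_i)}\tau\Big)^p\le C^qN^{k'p/\alpha}\,\Theta\,e^{2p\sum_i\zeta(\gamma_i)}. \]
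The same bound holds for $w_U$. By \eqref{eq:count} and H\"older's inequality, the tuples with $q>k'$ contribute at most $N^{k(p/\alpha-1)-1+o(1)}$. The event on which Lemma \ref{lm:plant}(b) fails contributes at most $N^{k(p/\alpha-1)-\delta/6+o(1)}$. Both bounds vanish if $p$ is close enough to $\alpha$.

We may therefore keep only the tuples with all $q_i\le1$ and replace $w$ by $w_U$. The replacement costs $O(N^{-\delta/3})$ times the expected number of such tuples with all $w_U(\gamma_i)\ge\tau/2$. We show next that this number is bounded.

\emph{Step 2: geometry of the remaining tuples.} If $q_i=1$, let $l_i$ and $l_i'$ be the numbers of edges of $\gamma_i$ before and after its excursion $\mathsf x_i$. By (C1) and (C2), $w_U(\gamma_i)\le Ct_*^{l_i+l_i'}\kappa^\circ(\mathsf x_i)$. The graph $U_{i-1}$ has boundedly many branch points, each of bounded degree. So there are boundedly many initial and final segments of given lengths. The variables $\kappa^\circ(\mathsf x_i)$ are independent. By \eqref{eq:tail}, adding $\gamma_i$ with given $l_i,l_i'$ contributes a factor at most
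\[ CN^{-1}\big(\tau\,t_*^{-l_i-l_i'}\big)^{-\alpha}\le Ct_*^{\alpha(l_i+l_i')}. \]
If $q_i=0$, there are at most $2^k$ choices for $\gamma_i$. Hence the expected number is bounded, and the tuples in which some $l_i$ or $l_i'$ is at least $L$ contribute $O(t_*^{\alpha L})$.

Fix $L$ and suppose that all $l_i,l_i'<L$. Tuples with an excursion shorter than $\sqrt{\log N}$ contribute $N^{-1+o(1)}$. In the others, $U$ consists of two trees of depth $L$, rooted at $1$ and $2$, whose leaves are joined in pairs by $k'$ disjoint long chains. We call these chains bridges. A path with $q_i=0$ differs from the earlier paths, so it crosses at least three bridges. One of them must then have covariance at least $c\tau^{1/3}$, and all bridges have covariance at least $c\tau$. By \eqref{eq:tail}, such tuples contribute $O_L(\tau^{-\alpha/3}/N)=o(1)$. We are left with two trees $S,S'\in\mathcal T_{k,L}$ and $k$ bridges, where $\gamma_i$ crosses the $i$-th bridge.

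\emph{Step 3: the main term.} Let $\kappa^{(i)}$ be the covariance of the $i$-th bridge, taken in isolation, and let $z_i,z_i'$ be the effective fields at its ends. To compute $w_U(\gamma_i)$, delete the middle edge of every other bridge. The magnetization at the tip of half a bridge depends on the spin at its base only up to $O(t_*^{\sqrt{\log N}/3})$. So each deletion changes the Gibbs weights of the spins outside that bridge by a constant times $1+O(t_*^{\sqrt{\log N}/3})$. It follows that $w_U(\gamma_i)$ changes by a factor $1+o(1)$.

After the deletions the graph is a tree, on which the weight equals $\langle\sigma_1;\sigma_2\rangle$. Applying (C2) at both ends of the $i$-th bridge gives, uniformly,
\[ w_U(\gamma_i)=(1+o(1))\,A_i(z)\,\kappa^{(i)}A_i'(z'), \]
where $A_i$ and $A_i'$ belong to $S$ and $S'$. If the bridges have $r_1,\dots,r_k$ edges, the expected number of copies of $U$ in $G$ is $(1+o(1))N^{-k}d^{|S|+|S'|+\sum_ir_i}$. We may sum over all $r_i\ge0$: short bridges are negligible as in Step 2, and those longer than $n-2L$ contribute nothing by the choice of $K$.

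Apply \eqref{eq:renewal} with $s=N^{1/\alpha}$ to the $k$ independent bridges. Dominated convergence is justified by \eqref{eq:tail} and the boundedness of $A_i$ and $A_i'$. The substitution $x\mapsto x/(A_iA_i')$ shows that the main term converges to
\[ \mathcal M_k(L)^2\prod_i\frac1{\fa|\rho'(\alpha)|}\int f_i(x)\frac{dx}{x^{1+\alpha}}. \]
Letting $L\to\infty$ and using Lemma \ref{lm:W} proves \eqref{eq:factorial}.

The right side of \eqref{eq:factorial} is the factorial moment of the process $\Xi$ with intensity \eqref{eq:intensity}. So for $f$ as above, all moments of $\sum_\gamma f(N^{1/\alpha}w(\gamma))$ converge to those of $\sum_{x\in\Xi}f(x)$. By Lemma \ref{lm:W}, the $k$-th limiting moment is at most $C^k(k!)^2$. Carleman's condition for laws on $[0,\infty)$ is therefore satisfied, and these sums converge in law. This proves the convergence of the point process.

\emph{Step 4: light paths.} Apply Lemma \ref{lm:plant}(a) with $U=\gamma$. On $\{\zeta(\gamma)\le1\}$ we have $w(\gamma)\le e^2\kappa(\gamma)$. On the complement we use $\min\{w,\tau\}\le\tau^{1-p}w^p$ and the tilt $\kappa(\gamma)^p$, with $p\in(\alpha,1)$. This gives
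\[ \bE\sum_{\gamma\in\Gamma_N}\min\{w(\gamma),\tau\}\le\frac CN\sum_rd^r\,\bE\min\{\kappa_r,\tau\}+C_p\,\tau^{1-p}N^{-1-\delta/3}+o(N^{-1/\alpha}). \]
Since $\alpha<1$, integrating \eqref{eq:tail} bounds the first term by $C\tau^{1-\alpha}/N=C\eta^{1-\alpha}N^{-1/\alpha}$. The second term is $o(N^{-1/\alpha})$ if $p/\alpha<1+\delta/3$. This proves \eqref{eq:small}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABSY} A. Adhikari, C. Brennecke, P. von Soosten, H.-T. Yau. Dynamical approach to the TAP equations for the Sherrington--Kirkpatrick model. \emph{J. Stat. Phys.} 183 (2021).
\bibitem{ASS} M. Aizenman, R. Sims, S. L. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B} 68 (2003).
\bibitem{ATW} A. Anandkumar, V. Y. F. Tan, A. S. Willsky. High dimensional structure learning of Ising models on sparse random graphs. arXiv:1011.0129.
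\bibitem{BHH} S. Bhamidi, R. van der Hofstad, G. Hooghiemstra. Universality for first passage percolation on sparse random graphs. \emph{Ann. Probab.} 45 (2017).
\bibitem{BSV} C. Brennecke, A. Schertzer, C. Van Dam. Spin covariance fluctuations in the SK model at high temperature. arXiv:2404.19122.
\bibitem{Cha} S. Chatterjee. Absence of replica symmetry breaking in the random field Ising model. \emph{Comm. Math. Phys.} 337 (2015).
\bibitem{CP} A. Coja-Oghlan, W. Perkins. Belief propagation on replica symmetric random factor graph models. \emph{Ann. Inst. Henri Poincar\'e D} 5 (2018).
\bibitem{DM} A. Dembo, A. Montanari. Ising models on locally tree-like graphs. \emph{Ann. Appl. Probab.} 20 (2010).
\bibitem{H} A. Hanen. Un th\'eor\`eme limite pour les covariances des spins dans le mod\`ele de Sherrington--Kirkpatrick avec champ externe. \emph{Ann. Probab.} 35 (2007).
\bibitem{He} H. Hennion. Sur un th\'eor\`eme spectral et son application aux noyaux lipchitziens. \emph{Proc. Amer. Math. Soc.} 118 (1993).
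\bibitem{Ke} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131 (1973).
\bibitem{Ko} J. Korevaar. \emph{Tauberian Theory.} Springer, 2004.
\bibitem{KRZ} F. Krzakala, F. Ricci-Tersenghi, L. Zdeborov\'a. Elusive spin-glass phase in the random field Ising model. \emph{Phys. Rev. Lett.} 104 (2010).
\bibitem{KN} S. Kusuoka, S. Nakajima. A quantitative replica-symmetric bound for Sherrington--Kirkpatrick model in the entire de Almeida--Thouless region. arXiv:2608.23413.
\bibitem{Lop} P. Lopatto. Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model. arXiv:2604.11921.
\bibitem{MPR} F. Morone, G. Parisi, F. Ricci-Tersenghi. Large deviations of correlation functions in random magnets. arXiv:1308.2037.
\bibitem{Ru} N. Ruozzi. The Bethe partition function of log-supermodular graphical models. \emph{Adv. Neural Inf. Process. Syst.} 25 (2012).
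\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses. Volume I.} Springer, 2011.
\end{thebibliography}

\end{document}
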